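# How Accurately Does Kendall's τ Determine Range Queries? A Two-Thirds Law for Gaussian Copulas

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DPCopula perturbs every pairwise Kendall's τ coefficient of a dataset, fits a Gaussian copula, and is evaluated on range queries that involve all attributes. We ask how much an error in the coefficients can move such a query. If two $m$-dimensional Gaussian copulas have Kendall matrices within $\eta$ entrywise, we prove that they agree on every range query to within $O(\min\{m\eta,\ \eta^{2/3}\log m\})$. No nondegeneracy is assumed. Earlier Gaussian comparison inequalities give $m^2\eta$ and $\eta^{1/2}\log m$. For $m\ge3$ and $\eta\le1/4$, our bound, capped at one, is tight within a factor $O(\log(1/\eta))$. It is tight within a constant factor when also $m\le\eta^{-1/3}$.

We then consider $n$ independent records from a Gaussian copula with known continuous margins, whose Kendall matrix is released with Laplace noise of scale $b\ge m/n$. Up to powers of $\log m$, the minimax uniform query error achievable from this release is $n^{-1/2}+\min\{mb,b^{2/3}\}$, capped at one. A semidefinite repair attains it. In contrast, DPCopula's eigenvalue repair has worst-case error $\Omega(\sqrt b)$ when $m\ge4$, $n\ge10$ and $mb$ is small.

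## 1. INTRODUCTION

Differentially private (DP) synthetic data lets analysts pose many queries at a single privacy cost. DPCopula, due to Li, Xiong and Jiang [9], builds such data from private margins and a private Gaussian copula. Its Kendall variant estimates the copula in three steps. It adds Laplace noise to each Kendall's τ coefficient, applies the map $\tau\mapsto\sin(\pi\tau/2)$, and repairs the negative eigenvalues of the resulting matrix.

The noise is calibrated to pairs of attributes, but utility is measured on range queries over all $m$ attributes. The analysis in [9] connects the two by a convergence theorem in fixed dimension, without a rate. The missing quantity is

$$\omega(m,\eta)=\text{the largest range-query discrepancy between two Gaussian copulas whose Kendall matrices are within }\eta\text{ entrywise.}$$

One might expect $\omega$ to be linear in $\eta$, up to logarithms of $m$. The square-root behavior of Gaussian probabilities comes from correlations near $\pm1$, and in each fixed dimension the passage to Kendall's τ removes it. We show that, uniformly in the dimension, only part of it is removed. The correct exponent is $2/3$.

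**Our contributions.** Throughout, $m\ge3$.

1) We prove a Gaussian comparison inequality in which each pair of attributes is charged the smaller of its relative error and the square root of its absolute error (Theorem 4.1). Previous inequalities charge all pairs in the same way. Together with a new bound on the faces of a polyhedron, this gives $\omega(m,\eta)\le C\min\{m\eta,\eta^{2/3}\log m\}$ (Theorem 4.2).

2) For $\eta\le1/4$ we prove $\omega(m,\eta)\ge c\min\{m\eta,\eta^{2/3}\}$. For $m\ge\eta^{-4}$ we also show that the factor $\log m$ is necessary, up to a factor $\log^{2/3}(1/\eta)$ (Theorem 5.1).

3) For independent records from a Gaussian copula with known continuous margins, we find the optimal post-processing of the noisy Kendall matrix, up to powers of $\log m$ (Theorems 4.3 and 5.2). With the noise of [9] and a correlation budget $\epsilon_2\le2$, the number of records needed for a small uniform error $\alpha$ is, up to such factors,

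$$\frac1{\alpha^2}+\frac1{\epsilon_2}\min\Big\{\frac{m^3}{\alpha},\ \frac{m^2}{\alpha^{3/2}}\Big\}.\tag{1}$$

The eigenvalue repair can miss the optimal error by a power of $m$ (Theorem 5.3). The lower bound in (1) concerns procedures that learn the dependence from this release. It is not a lower bound for all DP mechanisms.

## 2. RELATED WORK

**Differentially private copulas.** After [9], private Gaussian copulas were developed by Asghar et al. [1] for high-dimensional data release, and by Wang, Feldman and Reiter [16] for inference on the correlations. The eigenvalue repair comes from Rousseeuw and Molenberghs [14]. Zhao, Roeder and Liu [17] instead project rank-based correlation estimates in the maximum norm. Our repair is a weighted version of that idea on the τ scale.

**Gaussian comparison.** Let $P,Q$ be correlation matrices whose Kendall matrices are within $\eta$, and let $\Delta_{ij}=|P_{ij}-Q_{ij}|$. Three kinds of bounds on the range-query discrepancy are known without eigenvalue assumptions.

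* The inequality of Li and Shao [10] sums differences of arcsines over all pairs. It gives $O(m^2\eta)$.
* Chernozhukov, Chetverikov, Kato and Koike [3, Proposition 2.1] prove $O(\max\sqrt{\Delta_{ij}}\,\log m)$. This gives $O(\eta^{1/2}\log m)$.
* Lopes and Masini [11, Theorem 2.2] introduce a relative discrepancy. As sharpened by Chernozhukov and Koike [6, Proposition 5], their bound gives $O\big(\max\frac{\Delta_{ij}}{1-P_{ij}^2}\log m\big)$. Related results [4, 7] assume that all correlations stay away from $\pm1$. The relative discrepancy can be infinite however small $\eta$ is.

Theorem 4.1 contains the last two bounds, as stated here for correlation matrices, and replaces the minimum of the two maxima by the maximum of the pairwise minima. The two bounds cannot simply be chained to obtain this, because a matrix that agrees with $P$ on some pairs and with $Q$ on the others need not be positive semidefinite. We know of no earlier result giving the exponent $2/3$ for this problem.

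**Proof techniques.** We use Nazarov's argument with disjoint regions outside a polyhedron [12]. Its application to faces of codimension two, our Lemma 4.1(i), is known in substance [4, 6, 7, 11], and we include the short proof. The idea behind Lemma 4.1(ii), gaining a factor of the smoothing width from anti-concentration, appears in [3, 5].

## 3. PRELIMINARIES

A *correlation matrix* is positive semidefinite with unit diagonal, and may be singular. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The letters $c,C$ denote positive absolute constants that may change from line to line. Table 1 lists the main notation.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $n\ge2,\ m\ge3$ | numbers of records and attributes |
| $d,\ L$ | $d=2m$ and $L=\log d$ |
| $\tau(P)$ | Kendall matrix of the Gaussian copula with correlation matrix $P$ |
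| $\hat T,\ \tilde T$ | sample and noisy Kendall matrices |
| $b$ | scale of the Laplace noise |
| $\mathrm{dist}(P,Q)$ | largest range-query discrepancy |

### 3.1 Gaussian copulas and range queries

A record has Gaussian copula $P$ if it is a coordinatewise quantile transform of $X\sim N(0,P)$. With continuous margins, its Kendall matrix is $\tau(P)_{ij}=\frac2\pi\arcsin P_{ij}$. In terms of the angle $\theta_{ij}=\arccos P_{ij}$,

$$\tau(P)_{ij}=1-\tfrac2\pi\theta_{ij},\qquad 1-|\tau(P)_{ij}|=\tfrac2\pi\min\{\theta_{ij},\pi-\theta_{ij}\}\le\sin\theta_{ij}.\tag2$$

A range query asks for the probability of a *box*, that is, a product of intervals. Monotone transforms pull boxes back to boxes, so we work with standard normal margins.

DEFINITION 3.1. *For $X\sim N(0,P)$ and $Y\sim N(0,Q)$ in $\mathbb R^m$, let*

$$\mathrm{dist}(P,Q)=\sup_{B\text{ a box}}\big|\Pr[X\in B]-\Pr[Y\in B]\big|.$$

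*Let $\omega(m,\eta)$ be the supremum of $\mathrm{dist}(P,Q)$ over correlation matrices with $\max_{ij}|\tau(P)_{ij}-\tau(Q)_{ij}|\le\eta$.*

This isolates the error due to the dependence. If the $j$th marginal distribution function is replaced by a private one with uniform error $e_j$, each query changes by at most a further $2\sum_je_j$.

Write $F_R(u)=\Pr[X\le u]$ for $X\sim N(0,R)$ in $\mathbb R^d$. We use two known results.

THEOREM 3.1 (PLACKETT'S IDENTITY [13]). *If $R$ is positive definite and $i<j$, the derivative of $F_R(u)$ with respect to the entry $R_{ij}=R_{ji}$ is $\partial_i\partial_jF_R(u)$.*

THEOREM 3.2 (NAZAROV'S INEQUALITY [2, 12]). *For every correlation matrix $R$, every $u\in\mathbb R^d$ and every $t>0$, $F_R(u+t\mathbf 1)-F_R(u)\le t(\sqrt{2\log d}+2)$.*

### 3.2 The private Kendall matrix

Given $n$ independent records with Gaussian copula $P$ and continuous margins, $\hat T_{ij}$ is the average of $\mathrm{sign}(X_i-X_i')\,\mathrm{sign}(X_j-X_j')$ over all pairs of records $X,X'$. The release is $\tilde T=\hat T+\Xi$. Here $\Xi$ is symmetric with zero diagonal, and its entries above the diagonal are independent $\mathrm{Lap}(b)$ variables. Algorithm 5 of [9] uses

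$$b=\frac{2m(m-1)}{(n+1)\epsilon_2},\tag3$$

which satisfies $b\ge m/n$ whenever $\epsilon_2\le2$.

For a U-statistic $U$ with symmetric kernel $h$, Hoeffding's decomposition [8] states that

$$U-\mathbb Eh=\frac2n\sum_{r=1}^nh_1(X^{(r)})+W,\qquad h_1(x)=\mathbb Eh(x,X')-\mathbb Eh,\qquad \mathbb EW^2\le\frac{4\,\mathbb Eh^2}{n^2}.\tag4$$

LEMMA 3.1. *Let $v,w\in\mathbb R^2$ be unit vectors at angle $\theta$, and let $G,G'$ be independent standard normal vectors. Let $I$ indicate that $\langle v,G-G'\rangle$ and $\langle w,G-G'\rangle$ have opposite signs. Then $\mathbb EI=\theta/\pi$ and $\mathbb E[I\mid G]\le\theta(1+|G|)$.*

PROOF. The event says that $G'-G$ lies on a line through the origin whose direction belongs to an arc of length $\theta$. Rotation invariance gives the first claim. For the second, use polar coordinates centered at $G$. The line with unit direction $e$ contributes at most $(2\pi)^{-1/2}\int_{\mathbb R}|r|\varphi(r+\langle G,e\rangle)\,dr\le1+|G|$. □

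## 4. FROM KENDALL'S τ TO RANGE QUERIES

We first bound three sums of derivatives of $F_R$. We then prove the comparison theorems and apply them to the private release.

### 4.1 Sensitivity of a range query

Fix a positive definite $d\times d$ correlation matrix $R$ and $u\in\mathbb R^d$. For $i\ne j$ put

$$p_{ij}=\partial_i\partial_jF_R(u)\ge0,\qquad \theta_{ij}=\arccos R_{ij},\qquad g_{ij}=p_{ij}\sin\theta_{ij}.$$

By Theorem 3.1, $p_{ij}$ measures the response of the query to a correlation, and $g_{ij}$ its response to an angle.

LEMMA 4.1. *The following bounds hold, with sums over $i<j$.*

*(i) $\sum\theta_{ij}g_{ij}\le CL$.*

*(ii) If $R=(1-\sigma^2)R'+\sigma^2I$ for a correlation matrix $R'$ and $0<\sigma\le1/2$, then $\sum p_{ij}\le CL/\sigma$.*

*(iii) $\sum g_{ij}\le Cd$.*

PROOF. (i) Write $X_i=\langle v_i,G\rangle$, with linearly independent unit vectors $v_i$ and a standard normal $G\in\mathbb R^d$. Let $K=\{x:\langle v_i,x\rangle\le u_i\ \forall i\}$, and let $K_{ij}$ be the face on which constraints $i$ and $j$ are tight. Let $z$ be the point of $\mathrm{span}(v_i,v_j)$ at which both are tight. Let $q$ be the standard Gaussian measure of $K_{ij}-z$ in the orthogonal complement of that span. The density of $(X_i,X_j)$ at $(u_i,u_j)$ is $e^{-|z|^2/2}/(2\pi\sin\theta_{ij})$, so $g_{ij}=qe^{-|z|^2/2}/(2\pi)$.

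The sets $W_{ij}=\{y+sv_i+tv_j:y\in K_{ij},\ s,t>0\}$ are disjoint. Indeed, for such a point $x$, the point $y$ is its nearest point in $K$, and $x-y$ determines $\{i,j\}$. In polar coordinates centered at $z$,

$$\Pr[G\in W_{ij}]\ge g_{ij}\theta_{ij}\int_0^\infty re^{-|z|r-r^2/2}\,dr\ge\frac{c\,g_{ij}\theta_{ij}}{(1+|z|)^2}.$$

Hence the pairs with $|z|\le2\sqrt L$ contribute at most $CL$. Every other pair has $g_{ij}\le d^{-2}$.

(ii) Write $X=X'+\sigma Z$, where $Z$ is standard normal and independent of $X'$. Put $z_k=(u_k-X_k')/\sigma$, $h=\varphi/\Phi$, and

$$H(t)=\prod_k\Phi(z_k+t/\sigma)^{1/2}.$$

Then $F_R(u)=\mathbb EH(0)^2$ and $H'(0)=H(0)\sum_kh(z_k)/(2\sigma)$. Therefore

$$\sum_{i<j}p_{ij}=\sigma^{-2}\,\mathbb E\Big[H(0)^2\sum_{i<j}h(z_i)h(z_j)\Big]\le2\,\mathbb E[H'(0)^2].\tag5$$

We bound one factor $H'(0)$ pointwise and the other in expectation. For every real $z$,

$$h(z)\le C\sqrt L\,(-\log\Phi(z))+1/d.$$

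For $z\ge\sqrt{2L}$ this follows from $h\le2\varphi$. For $0\le z\le\sqrt{2L}$ it follows from $\varphi(z)\le C(1+z)(1-\Phi(z))$. For $z<0$ it follows from $h(z)\le C(1+|z|)$ and $-\log\Phi(z)\ge\log2+z^2/2$. With $S=-\sum_k\log\Phi(z_k)$, we obtain

$$0\le H'(0)\le e^{-S/2}(C\sqrt L\,S+1)/(2\sigma)\le C\sqrt L/\sigma.$$

The same bound holds at every $t$.

Next let $W_1,\dots,W_d$ be independent of $X'$ and of each other, with distribution function $\Phi^{1/2}$. Then $\mathbb EH(t)=\Pr[X'+\sigma W\le u+t\mathbf1]$. The coordinates of $X'$ have variance $1-\sigma^2\ge3/4$. Theorem 3.2, applied conditionally on $W$, gives $\mathbb EH'(0)\le C\sqrt L$. Inserting both bounds in (5) proves (ii).

(iii) We first prove an auxiliary bound. Let $Y$ be a centered Gaussian vector of dimension $r\le d$ with unit variances and positive definite covariance $A$. Fix $y\in\mathbb R^r$, and write

$$F=\Pr[Y\le y],\qquad f_j=\partial F/\partial y_j=\varphi(y_j)q_j,$$

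where $q_j$ is the conditional probability of the other constraints given $Y_j=y_j$. As in (i), the outward prisms over the facets of the corresponding polyhedron are disjoint. Thus $\sum_j(1-\Phi(y_j))q_j\le1$. Since $(1-t)\varphi(t)\le C(1-\Phi(t))$ for all real $t$, it follows that $\sum_j(1-y_j)f_j\le C$.

Differentiating $\Pr[Y\le ty]$ at $t=1$, after a change of variables, gives

$$\sum_jy_jf_j=\mathbb E\big[(r-Y^TA^{-1}Y)\mathbf 1_{\{Y\le y\}}\big]\le C\sqrt d\,F^{3/4}.$$

The last step is Hölder's inequality, since $\chi^2_r-r$ has $L^4$ norm $O(\sqrt r)$. Adding the two bounds,

$$\sum_jf_j\le C+C\sqrt d\,F^{3/4}.\tag6$$

Apply (6) to the standardized conditional law of $(X_j)_{j\ne i}$ given $X_i=u_i$. The conditional standard deviation of $X_j$ is $\sin\theta_{ij}$, so $g_{ij}=\varphi(u_i)f_j$. Also $\varphi(u_i)F=\partial_iF_R(u)=:a_i$. Hence $\sum_{j\ne i}g_{ij}\le C+C\sqrt d\,a_i^{3/4}$. Theorem 3.2 gives $\sum_ia_i\le C\sqrt L$, and so

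$$\sum_{i<j}g_{ij}\le Cd+C\sqrt d\cdot d^{1/4}L^{3/8}\le Cd.\qquad\square$$

### 4.2 The comparison theorems

THEOREM 4.1. *Let $P,Q$ be $m\times m$ correlation matrices and let $\sigma>0$. If*

$$|P_{ij}-Q_{ij}|\le\sigma(1-P_{ij}^2)+\sigma^2\quad\text{for all }i,j,\tag7$$

*then $\mathrm{dist}(P,Q)\le C\sigma L$. In particular, with $\Delta_{ij}=|P_{ij}-Q_{ij}|$ and $0/0=0$,*

$$\mathrm{dist}(P,Q)\le CL\,\max_{i<j}\ \min\Big\{\sqrt{\Delta_{ij}},\ \frac{\Delta_{ij}}{1-P_{ij}^2}\Big\}.$$

PROOF. Up to null sets, a bounded box for $X$ is an event $(X,-X)\le u$. Unbounded boxes are limits of bounded ones. Condition (7) is inherited by the correlation matrices of the doubled vectors. It therefore suffices to bound $|F_P(u)-F_Q(u)|$ for $d\times d$ matrices satisfying (7). We may assume $\sigma\le1/4$. Note that $F_R(u)$ is continuous in $R$, including at singular $R$, because the margins have no atoms.

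Let $P^{(r)}=(1-r^2)P+r^2I$. By Theorem 3.1 and Lemma 4.1(ii),

$$\Big|\frac{d}{dr}F_{P^{(r)}}(u)\Big|\le2r\cdot\frac{CL}r\qquad(0<r\le\sigma).$$

Replacing $P,Q$ by $P^{(\sigma)},Q^{(\sigma)}$ thus costs at most $C\sigma L$.

Now let $R_t=(1-t)P^{(\sigma)}+tQ^{(\sigma)}$, and evaluate $\theta_{ij}$ and $p_{ij}$ at $R_t$. With $w=1-P_{ij}^2$, condition (7) gives $\sin^2\theta_{ij}\ge w-2\Delta_{ij}\ge(w-\sigma)/2$. Hence

$$\Delta_{ij}\le\sigma(w+\sigma)\le2\sigma(\sin^2\theta_{ij}+\sigma).$$

Since $p_{ij}\sin^2\theta_{ij}\le\theta_{ij}g_{ij}$, parts (i) and (ii) of Lemma 4.1 give

$$\Big|\frac d{dt}F_{R_t}(u)\Big|\le2\sigma\sum p_{ij}\sin^2\theta_{ij}+2\sigma^2\sum p_{ij}\le C\sigma L.$$

Integrating over $t\in[0,1]$ completes the proof. □

The next theorem allows both an absolute error $\eta$, which will model privacy noise, and a relative error $s$, which will model sampling.

THEOREM 4.2. *Let $P,Q$ be $m\times m$ correlation matrices, and let $\eta>0$ and $s\ge0$. If $|\tau(P)_{ij}-\tau(Q)_{ij}|\le\eta+s(1-|\tau(P)_{ij}|)$ for all $i,j$, then*

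$$\mathrm{dist}(P,Q)\le C\big(sL+\min\{m\eta,\ \eta^{2/3}L\}\big).$$

*In particular, $\omega(m,\eta)\le C\min\{m\eta,\eta^{2/3}\log m\}$.*

PROOF. We may assume $\eta<1$ and $s\le1/\pi$. Fix a pair of attributes, let $\theta_0,\theta_1$ be its angles under $P,Q$, and put $\delta=|\theta_0-\theta_1|$ and $\Delta=|\cos\theta_0-\cos\theta_1|$. By (2),

$$\delta\le\tfrac\pi2(\eta+s\sin\theta_0).\tag8$$

*The bound with $\eta^{2/3}L$.* We have $\Delta\le\delta\sin\theta_0+\delta^2$ and $2\eta\sin\theta_0\le\eta^{2/3}\sin^2\theta_0+\eta^{4/3}$. Together with (8), these give

$$\Delta\le C\big((s+\eta^{2/3})\sin^2\theta_0+\eta^{4/3}\big).$$

So (7) holds with $\sigma=C(s+\eta^{2/3})$, and Theorem 4.1 applies.

*The bound with $m\eta$.* Double the vectors as before. We may assume that both matrices are positive definite. Otherwise use $P^{(r)},Q^{(r)}$, which satisfy the hypothesis with $\eta+o(1)$, and let $r\to0$.

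Let $\theta_t$ be the angle of our pair under $R_t=(1-t)P+tQ$. By Cauchy–Schwarz,

$$\sin^2\theta_t=4\Big[(1-t)\sin^2\tfrac{\theta_0}2+t\sin^2\tfrac{\theta_1}2\Big]\Big[t\cos^2\tfrac{\theta_1}2+(1-t)\cos^2\tfrac{\theta_0}2\Big]\ge4t(1-t)\sin^2\tfrac{\theta_0+\theta_1}2.$$

Also $\Delta\le\delta\sin\frac{\theta_0+\theta_1}2$. Hence $\Delta/\sin\theta_t\le\delta/(2\sqrt{t(1-t)})$. Since $\sin\theta_0\le\theta_t+\delta$ and $s\le1/\pi$, inequality (8) implies $\delta\le\pi(\eta+s\theta_t)$. Parts (i) and (iii) of Lemma 4.1, applied at $R_t$, now give

$$\Big|\frac d{dt}F_{R_t}(u)\Big|\le\frac{C}{\sqrt{t(1-t)}}\sum(\eta+s\theta_{ij})g_{ij}\le\frac{C(\eta d+sL)}{\sqrt{t(1-t)}}.$$

Integrating over $t\in(0,1)$ completes the proof. □

### 4.3 Repairing the matrix on the τ scale

Theorem 4.2 suggests looking for a valid correlation matrix whose Kendall coefficients are all close to the released ones. Algorithm 1 does this. It replaces steps 2 and 3 of Algorithm 5 in [9].

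> **Algorithm 1** Repair on the τ scale
>
> **Input:** Noisy Kendall matrix $\tilde T$, noise scale $b$, number of records $n$.
>
> **Output:** Correlation matrix $Q$.
>
> 1. Set $\eta=bL$ and $s=\sqrt{L/n}$.
> 2. For $\lambda=1,2,4,\dots$, look for a correlation matrix $Q$ with
> $$|\tilde T_{ij}-\tau(Q)_{ij}|\le\lambda\big(\eta+s(1-|\tau(Q)_{ij}|)\big)\quad\text{for all }i<j.\tag9$$
> 3. Return any solution for the first feasible $\lambda$.

**Privacy properties.** We treat $n$ as public. Algorithm 1 is then post-processing and uses no privacy budget.

**Computation.** The function $t\mapsto|\tilde T_{ij}-t|+\lambda s|t|$ is convex. So (9) confines $\tau(Q)_{ij}$, and hence $Q_{ij}$, to an explicit interval, possibly empty. Each round is a semidefinite feasibility problem. The identity matrix is feasible once $\lambda\eta\ge\max_{i<j}|\tilde T_{ij}|$.

THEOREM 4.3. *In the model of Section 3.2, let $b\ge m/n$. For every $P$, the output of Algorithm 1 satisfies*

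$$\mathbb E\,\mathrm{dist}(P,Q)\le C\Big(\frac{L^{3/2}}{\sqrt n}+\min\{mbL,\ b^{2/3}L^{5/3}\}\Big).$$

PROOF. Write $T=\tau(P)$ and

$$\Lambda=\max_{i<j}\frac{|\tilde T_{ij}-T_{ij}|}{\eta+s(1-|T_{ij}|)}.$$

We first show that $\mathbb E\Lambda\le C$. By (4), $\tilde T_{ij}-T_{ij}$ is the sum of a linear term, a remainder $W_{ij}$, and the noise $\Xi_{ij}$.

Apply Lemma 3.1 and (2), after negating one attribute if $T_{ij}<0$. They give $|h_1|\le C(1-|T_{ij}|)(1+|G|)$ for a standard normal $G\in\mathbb R^2$. The linear term is therefore sub-Gaussian with parameter $C(1-|T_{ij}|)/\sqrt n$, and the linear terms contribute at most $C$ to $\mathbb E\Lambda$. The other two terms satisfy

$$\mathbb E\max|W_{ij}|\le\Big(\sum\mathbb EW_{ij}^2\Big)^{1/2}\le\frac{2m}n\le2b,\qquad\mathbb E\max|\Xi_{ij}|\le CbL.$$

Thus $\mathbb E\Lambda\le C$.

Both $P$ and $Q$ satisfy (9) at level $\lambda_*=\max\{1,2\Lambda\}$. Writing $x=|\tau(Q)_{ij}-T_{ij}|$, we get $x\le\lambda_*\big(2\eta+2s(1-|T_{ij}|)+sx\big)$. If $\lambda_*s\le1/2$, then $x\le4\lambda_*(\eta+s(1-|T_{ij}|))$, and Theorem 4.2 gives

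$$\mathrm{dist}(P,Q)\le C\lambda_*\big(sL+\min\{m\eta,\eta^{2/3}L\}\big).$$

If $\lambda_*s>1/2$, the same bound holds because $\mathrm{dist}\le1$. Take expectations. □

## 5. LOWER BOUNDS

We evaluate these guarantees on explicit instances. All of them contain strongly correlated attributes. Some strong correlation is necessary, since Theorem 4.1 gives $O(\eta\log m)$ when the correlations stay away from $\pm1$.

### 5.1 A family of hard copulas

Let $k\ge1$, $2k+1\le m$ and $0<a\le1/(4k^2)$. Put $\ell=\pi/(4k)$ and $v_i=(\cos i\ell,\sin i\ell)$ for $0\le i\le2k$. Let $G\in\mathbb R^2$ and $Z_1,\dots,Z_k$ be independent and standard normal. For $\xi\in\{0,1\}^k$ define

$$X_{2j}=\langle v_{2j},G\rangle,\qquad X_{2j-1}=\sqrt{1-a^2\xi_j}\,\langle v_{2j-1},G\rangle+a\xi_jZ_j.$$

Add independent standard normal attributes to reach dimension $m$, and call the correlation matrix $P^\xi$. Constraints on the even attributes describe a polygon. Each perturbed odd attribute can cut off one of its corners.

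LEMMA 5.1. *(i) If $\xi,\xi'$ differ in $H$ bits, then $\mathrm{dist}(P^\xi,P^{\xi'})\ge cka^2H$.*

*(ii) Flipping bit $j$ changes only the Kendall coefficients between $i=2j-1$ and the other indices $i'\in\{0,\dots,2k\}$. Each changes by at most $2ka^2/|i-i'|$.*

PROOF. (i) By symmetry, assume that $J=\{j:\xi_j=1,\xi'_j=0\}$ has at least $H/2$ elements. Consider the query

$$X_{2j}\le1\quad(0\le j\le k),\qquad X_{2j-1}\le\sec\ell\quad(j\in J).$$

Let $K=\{x:\langle v_{2j},x\rangle\le1\ \forall j\}$. Since $v_{2j-2}+v_{2j}=2\cos\ell\cdot v_{2j-1}$, the odd constraints are redundant under $\xi'$. The answer under $\xi'$ is therefore $\Pr[G\in K]$.

The triangles with vertices $v_{2j-2}$, $v_{2j-1}\sec\ell$ and $v_{2j}$ lie in $K$ and have disjoint interiors. Each has base $2\sin\ell$ and height $\sin^2\ell/\cos\ell\ge1/(4k^2)\ge a$. The tip of the $j$th triangle, where $\langle v_{2j-1},x\rangle\ge\sec\ell-a$, has area $a^2\cot\ell\ge ka^2$. It lies in the disk of radius $\sqrt2$, so its Gaussian measure is at least $cka^2$.

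If $j\in J$, $G$ lies in this tip and $Z_j\ge3$, then under $\xi$

$$X_{2j-1}\ge\sec\ell-a-\sqrt2a^2+3a>\sec\ell.$$

These events are disjoint up to null sets. The answer under $\xi$ is thus smaller by at least $cka^2|J|$.

(ii) The correlation of $i$ and $i'$ stays in $[0,\cos(|i-i'|\ell)]$ and changes by at most $a^2$. On this interval the derivative of $\arcsin$ is at most $1/\sin(|i-i'|\ell)\le2k/|i-i'|$. □

For $0<\eta\le1/4$ we use the parameters

$$k=\min\big\{\lfloor(m-1)/2\rfloor,\ \lfloor(4\eta)^{-1/3}\rfloor\big\},\qquad a^2=\eta/(4k).\tag{10}$$

They satisfy $a\le1/(4k^2)$ and $k\eta\ge c\min\{m\eta,\eta^{2/3}\}$.

### 5.2 Query error vs. dimensionality

THEOREM 5.1. *For $m\ge3$ and $0<\eta\le1/4$,*

$$\omega(m,\eta)\ge c\min\{m\eta,\eta^{2/3}\}.$$

*If also $m\ge\eta^{-4}$, then*

$$\omega(m,\eta)\ge c\min\Big\{1,\ \Big(\frac{\eta}{\log(1/\eta)}\Big)^{2/3}\log m\Big\}.$$

PROOF. For the first claim, use (10) and compare $\xi=(0,\dots,0)$ with $\xi=(1,\dots,1)$. Each coefficient is affected by at most two bits, so it changes by at most $4ka^2=\eta$. By Lemma 5.1(i), the distance is at least $ck\eta$.

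For the second claim we may assume that $\eta$ is below an absolute constant, since otherwise the first claim suffices. We use new parameters. For an absolute constant $A$ chosen below, let

$$\lambda=\log\frac1\eta,\qquad\ell=\Big(\frac{\eta}{A^2\lambda}\Big)^{1/3},\qquad a=A\sqrt\lambda\,\ell^2,\qquad k=\Big\lfloor\min\Big\{\frac{\log m}{2\lambda},\frac1{\lambda\ell^2}\Big\}\Big\rfloor,\qquad N=\lceil\eta^{-k}\rceil.$$

For small $\eta$ we have $k\ge2$ and $a\le\ell$. The number $\kappa=k\lambda\ell^2$ satisfies $c\min\{1,\ell^2\log m\}\le\kappa\le1$. We construct two copulas at distance at least $c\kappa$.

*Construction.* Let $V$ be a maximal set of unit vectors in $\mathbb R^k$ with $|\langle v,v'\rangle|\le\cos\ell$ for distinct $v,v'$. The usual volume bound gives $|V|\le(1+\pi/\ell)^k$. By maximality, the caps of angular radius $\ell$ around $\pm V$ cover the sphere. Since $\sin4t\ge2\sin t$ for $t\le\ell$, a cap of radius $4\ell$ has at least $2^k$ times the area of a cap of radius $\ell$. Hence every cap of radius $5\ell$ contains at least $2^k$ points of $\pm V$, no two of them antipodal.

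With $G\in\mathbb R^k$ and $(Z_v)_{v\in V}$ independent and standard normal, set

$$X_v=\langle v,G\rangle,\qquad Y_v=\sqrt{1-a^2}\,X_v+aZ_v.$$

Their Kendall coefficients differ by at most $\frac2\pi a^2/\sin\ell\le a^2/\ell=\eta$. Let $P$ describe $N$ independent copies of $X$, and let $Q$ describe $N$ independent copies of $Y$. For small $\eta$, $N|V|\le\eta^{-2k}\le m$. Pad both with independent attributes.

*One block.* Let $S(t)=\Pr[|G|>t]$, and choose $u$ with $S(u)=1/N$. For large $\lambda$, the tail of one coordinate and Gaussian concentration give $\sqrt{k\lambda}\le u\le2\sqrt{k\lambda}$. Clearly $\Pr[\max_v|X_v|>u]\le1/N$.

Select $2^k$ points of $\pm V$ within angle $5\ell$ of $G$, by a rule that depends only on $G$. Let $M$ be the maximum of the corresponding variables $\pm Z_v$, truncated above at $\sqrt k$. Then $M$ is independent of $G$. It is a truncated maximum of $2^k$ independent standard normals, so $\mathbb EM\ge c_1\sqrt k$ for an absolute $c_1>0$. Moreover,

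$$\max_v|Y_v|\ge(1-14\ell^2)|G|+aM.$$

Hence $\Pr[\max_v|Y_v|>u]\ge\mathbb ES(U)$, where $U=(u-aM)/(1-14\ell^2)\ge\sqrt k$. With $A=58/c_1$,

$$\mathbb EU\le u+28u\ell^2-c_1a\sqrt k\le u-2\sqrt{k\lambda}\,\ell^2.$$

The density of $|G|$ is proportional to $t^{k-1}e^{-t^2/2}$. It decreases on $[\sqrt k,\infty)$, so $S$ is convex there. Its logarithmic derivative is at most $-u/2$ on $[u,\infty)$, so $|S'(u)|\ge uS(u)/2$. The tangent line of $S$ at $u$ now gives

$$\mathbb ES(U)\ge S(u)+|S'(u)|(u-\mathbb EU)\ge(1+\kappa)/N.$$

*All blocks.* Consider the query that restricts every attribute of every block to $[-u,u]$. Its answers under $P$ and $Q$ differ by at least $(1-1/N)^N-(1-(1+\kappa)/N)^N\ge c\kappa$. □

### 5.3 Query error vs. privacy noise

Theorem 5.1 treats adversarial errors. Laplace errors are independent, so a procedure might hope to average them away. We show that, when all queries must be accurate together, this gains at most logarithmic factors.

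THEOREM 5.2. *In the model of Section 3.2, let $b\ge m/n$. Consider any procedure, possibly randomized, that knows the margins, observes only $\tilde T$, and returns an answer $\mathcal A(B)$ for every box $B$. Then for some $P$,*

$$\mathbb E\sup_B\big|\mathcal A(B)-\Pr\nolimits_P[X\in B]\big|\ge c\min\big\{1,\ n^{-1/2}+\min\{mb,b^{2/3}\}\big\}.$$

PROOF. Let $\eta=c_0\min\{b,1\}$ for a small constant $c_0\le1/4$, and take the family $P^\xi$ with parameters (10).

Suppose that $\xi,\xi'$ differ only in bit $j$. Generate both datasets from the same underlying normal variables, so that they differ only in attribute $i=2j-1$. The two versions of this attribute are at angle $\arcsin a\le2a$. Each difference $\hat T_{ii'}-\hat T'_{ii'}$ is a U-statistic. Its kernel is bounded in absolute value by $2I$, where $I$ is the indicator of Lemma 3.1 for these two versions. By that lemma and (4), its variance is at most $C(a^2/n+a/n^2)$. Its mean is bounded by Lemma 5.1(ii). Using $m/n\le b$, $a^2\le c_0b$ and $a\le\sqrt{c_0}$, we get

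$$\mathbb E\sum_{i'\ne i}(\hat T_{ii'}-\hat T'_{ii'})^2\le C\Big(\eta^2+\frac{ma^2}n+\frac{ma}{n^2}\Big)\le C\sqrt{c_0}\,b^2.$$

Two Laplace laws of scale $b$ whose centers are $xb$ apart have Kullback–Leibler divergence $x+e^{-x}-1\le x^2/2$. By joint convexity of the divergence, the two laws of $\tilde T$ have divergence at most $C\sqrt{c_0}$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$.

We conclude by Assouad's argument [15]. If $\xi$ is uniformly random, every estimator gets each bit wrong with probability at least $1/4$. Choose $\hat\xi$ so that the box probabilities of $P^{\hat\xi}$ are uniformly closest to $\mathcal A$. The error of $\mathcal A$ is at least $\frac12\mathrm{dist}(P^\xi,P^{\hat\xi})$. By Lemma 5.1(i), its expectation is at least

$$ck^2a^2\ge c\min\{1,mb,b^{2/3}\}.$$

For the term $n^{-1/2}$, compare the identity matrix with the matrix whose only nonzero correlation is $P_{12}=\rho=1/(2\sqrt n)$. The full samples have divergence $-\frac n2\log(1-\rho^2)\le1/4$. The answers to the query $X_1\le0,\ X_2\le0$ differ by $\arcsin(\rho)/(2\pi)$. The same argument with a single bit gives error at least $c/\sqrt n$. □

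Theorems 4.3 and 5.2 match within a factor $O(\log^{5/3}m)$. Substituting (3) gives (1).

### 5.4 Comparison with the eigenvalue repair

DPCopula forms $\tilde P=\sin(\frac\pi2\tilde T)$ entrywise, replaces its negative eigenvalues, and rescales to unit diagonal. We allow each negative eigenvalue $\mu$ to be replaced by any number in $[0,|\mu|]$.

THEOREM 5.3. *Let $m\ge4$, $n\ge10$ and $b\le c/m$. There is a Gaussian copula $P$ for which the output $Q$ of this repair satisfies $\mathrm{dist}(P,Q)\ge c\sqrt b$ with probability at least $1/20$.*

PROOF. Let $X_1=X_2$ and $X_3=\dots=X_m$, with the two groups independent. All sample coefficients between the groups equal one number $t$. It has mean zero and variance $\frac{2(2n+5)}{9n(n-1)}\le\frac1{16}$, so $|t|\le1/2$ with probability at least $3/4$. The matrix $\sin(\frac\pi2\hat T)$ is positive semidefinite.

Before rescaling, the repaired matrix is $M=\tilde P+N$. Here $M$ and $N$ are positive semidefinite, and

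$$\|N\|_{\rm op}\le2\|\tilde P-\sin(\tfrac\pi2\hat T)\|_F\le\pi\|\Xi\|_F.$$

By Markov's inequality, $\|N\|_{\rm op}\le1$ with probability at least $0.99$.

Let $e=(e_1-e_2)/\sqrt2$ and $f=(e_3-e_4)/\sqrt2$, where the $e_i$ are coordinate vectors. Condition on data with $|t|\le1/2$ and on all noise except $\Xi_{13}$. As a function of $\Xi_{13}\in[-2b,2b]$, the quantity $e^T\tilde Pf$ has derivative at least $c$. So $|e^T\tilde Pf|\ge cb$ throughout one of the intervals $[-2b,-b]$ and $[b,2b]$. Each interval has probability above $0.11$. Hence, with probability at least $1/20$, both $|e^T\tilde Pf|\ge cb$ and $\|N\|_{\rm op}\le1$. Assume this event.

Since $e^T\tilde Pe=1-\tilde P_{12}\ge0$, we have $e^TNe\le e^TMe$, and likewise for $f$. Positive semidefiniteness gives

$$cb\le|e^TMf|+|e^TNf|\le e^TMe+f^TMf.$$

Suppose that $x=e^TMe\ge cb/2$; the other case is the same. Put $e'=(e_1+e_2)/\sqrt2$. As $1\le M_{ii}\le2$,

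$$(\sqrt{M_{11}}-\sqrt{M_{22}})^2\le\tfrac14(N_{11}-N_{22})^2=(e^TNe')^2\le x.$$

It follows that

$$x=\tfrac12(\sqrt{M_{11}}-\sqrt{M_{22}})^2+\sqrt{M_{11}M_{22}}\,(1-Q_{12})\le\tfrac x2+2(1-Q_{12}),$$

so $1-Q_{12}\ge x/4$. The query $X_1\le0<X_2$ has probability $0$ under $P$, and probability $\arccos(Q_{12})/(2\pi)\ge c\sqrt b$ under $Q$. □

For example, take $\epsilon_2=1$ and $n=m^4$ with $m$ large. The eigenvalue repair has worst-case expected error $\Omega(m^{-1})$. On the same release, Algorithm 1 has expected error $O(m^{-4/3}\log^{5/3}m)$ for every $P$, and every procedure has worst-case expected error $\Omega(m^{-4/3})$.

## 6. CONCLUSIONS

We determined, up to a factor $O(\log(1/\eta))$, how accurately a Kendall matrix known to within $\eta\le1/4$ fixes the range queries of a Gaussian copula. The worst-case error grows linearly with the number of attributes until $m\approx\eta^{-1/3}$, where it reaches order $\eta^{2/3}$. After that it grows at most logarithmically. For Gaussian copula data with known continuous margins and noise scale $b\ge m/n$, the same law governs the best use of the noisy Kendall matrix, apart from the sampling error and powers of $\log m$.

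Two questions remain open. The first is the exact logarithmic factor in $\omega(m,\eta)$ when $m>\eta^{-1/3}$. The second is whether a single query fixed in advance can be answered at a better rate, since the hard query in Theorem 5.2 depends on the mistakes of the procedure.
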